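\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\dv}{\mathsf d}
\newcommand{\dB}{d_{\mathrm B}}

\title{Dimension-Free Shadow Tomography\\ from Gentle Pretty-Good Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Shadow tomography} asks for the expectation values of $M$ known effects $E_j$ on an unknown state $\rho$, to accuracy $\varepsilon$ and with failure probability $\delta$. The best known dimension-free bound is $O(\varepsilon^{-2}\log(M)\log(M/\delta))$ copies~\cite{JHL,GPSTW}.

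We prove two theorems, each containing this bound as a special case. In the first, every expectation value is replaced by a $\kappa$-dimensional quantity, such as an outcome distribution in Hellinger distance or a reduced state in Bures distance, and
\[
O\!\left(\frac{(\kappa+\log M)\log(2M/\delta)}{\varepsilon^2}\right)
\]
copies suffice. In the second, if $\|[E_j,\sqrt\rho]\|_2^2\le\gamma$ for every $j$, the known bound is divided by $\log(2/\max\{\gamma,\varepsilon,1/M\})$. This gives the optimal rate $O(\varepsilon^{-2}\log(M/\delta))$ when $\gamma$ and $\varepsilon$ are at most any fixed negative power of $M$. For arbitrary states and arbitrary lists of effects we do not remove the second logarithm.

Both proofs show that a coarse-graining of the integral pretty-good measurement can be implemented while disturbing few copies, and then examine the state left after the measurement. A minimax argument turns the resulting finite-prior bounds into worst-case ones.
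\end{abstract}

\section{Introduction}

Let $\rho\in\cD(\cH)$ be an unknown state on a finite-dimensional Hilbert space. Aaronson's shadow tomography problem~\cite{Aar} is to estimate $\Tr(E_j\rho)$ for known effects $0\preceq E_1,\dots,E_M\preceq I$ from few copies of $\rho$. Often each question about $\rho$ has more than one number as its answer: one wants the outcome distributions of $M$ incompatible measurements, or the states of $M$ overlapping subsystems. The next definition covers these tasks together.

For positive semidefinite $\alpha,\beta$, write $F(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1$. The Bures distance is given by $\dB(\alpha,\beta)^2=\Tr\alpha+\Tr\beta-2F(\alpha,\beta)$. Logarithms are natural, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

\begin{definition}[Views and their dimension]\label{def:view}
A \emph{view} is a pseudometric $\dv$ on $\cD(\cH)$ such that $\dv\le\dB$ and every closed $\dv$-ball is convex. A nonempty set $\cS\subseteq\cD(\cH)$ has \emph{dimension at most} $\kappa\ge1$ in $\dv$ if, for all $\sigma\in\cS$ and $0<s\le R$, any collection of states of $\cS$ within distance $R$ of $\sigma$, with pairwise distances greater than $s$, has at most $(3R/s)^\kappa$ elements.
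\end{definition}

The original problem has $\cS=\cD(\cH)$, $\dv_j(\rho,\sigma)=|\Tr E_j(\rho-\sigma)|$ and $\kappa=1$. A $T$-copy \emph{strategy} is a finite-outcome POVM on $\cH^{\otimes T}$ followed by a decoder. It may depend on $\cS$ and on the views.

\subsection{Our results}

As in~\cite{JHL}, the results concern the number of copies and not running time. All implied constants are universal. In particular, none depends on $\dim\cH$.

\begin{theorem}[Shadow tomography of views]\label{thm:views}
Let $\cS$ have dimension at most $\kappa$ in each of the views $\dv_1,\dots,\dv_M$, and let $0<\varepsilon\le1$ and $0<\delta<1$. There is a strategy using
\[
T=O\!\left(\varepsilon^{-2}(\kappa+\log M)\log(2M/\delta)\right)
\]
copies that, for every $\rho\in\cS$, outputs $\widehat\rho\in\cS$ with $\max_j\dv_j(\widehat\rho,\rho)\le\varepsilon$ with probability at least $1-\delta$. It applies one fixed POVM to each of $O(\log(2M/\delta))$ blocks of copies.
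\end{theorem}

\begin{corollary}\label{cor:examples}
The bound of Theorem~\ref{thm:views} holds for the following tasks.
\begin{enumerate}
\item[(a)] Learning the outcome distributions of $M$ POVMs with $L$ outcomes in Hellinger distance $\|\sqrt{\widehat p}-\sqrt p\|_2$, with $\kappa=L$.
\item[(b)] Learning the outputs $\Lambda_j(\rho)$ of $M$ channels in Bures distance, when they are $d$-dimensional states of rank at most $r$, with $\kappa=2rd$.
\item[(c)] The same task with outputs of any dimension, when each $\Lambda_j(\rho)$ lies in a known set of $H\ge3$ states, with $\kappa=\log H$.
\item[(d)] Estimating every observable of norm at most one in each of $M$ real subspaces of dimension $m$, with $\kappa=m$.
\end{enumerate}
\end{corollary}

Thus the copy count of~\cite{JHL} already suffices for measurements with $\log M$ outcomes each, and in a stronger metric. For the original effects, part~(a) estimates each $\theta_j=\Tr(E_j\rho)$ to within
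\begin{equation}\label{eq:bernstein}
2\varepsilon\sqrt{\theta_j(1-\theta_j)}+\varepsilon^2
\end{equation}
instead of $\varepsilon$.

The second theorem lowers the copy count for the original task. Its parameter $\gamma$ bounds twice the Wigner--Yanase skew information~\cite{WY}. Nothing is assumed about the commutators $[E_i,E_j]$.

\begin{theorem}[Reducing the second logarithm]\label{thm:skew}
Let $E_1,\dots,E_M$ be effects, $0\le\gamma\le1$, $0<\varepsilon\le1$ and $0<\delta<1$. Put $\xi=\max\{\gamma,\varepsilon,1/M\}$. There is a strategy using
\[
T=O\!\left(\frac{\log(2M)\log(2M/\delta)}{\varepsilon^2\,\log(2/\xi)}\right)
\]
copies that estimates all $\Tr(E_j\rho)$ to additive accuracy $\varepsilon$ with probability at least $1-\delta$, for every $\rho$ with $\max_j\|[E_j,\sqrt\rho]\|_2^2\le\gamma$.
\end{theorem}

Every state satisfies the hypothesis with $\gamma=1$, which gives the theorem of~\cite{JHL}. Fix any $c>0$. If $\gamma,\varepsilon\le(\log M)^{-c}$, we save a factor $\log\log M$. If $\gamma,\varepsilon\le M^{-c}$, we obtain $O_c(\varepsilon^{-2}\log(M/\delta))$, which matches the classical lower bound. The hypothesis holds with $\gamma=\beta^2/4$ for a Gibbs state $\rho\propto e^{-\beta H}$ of an \emph{unknown} Hamiltonian with $\|[H,E_j]\|\le1$.

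Theorem~\ref{thm:views} follows from a one-block estimate whose dependence on $M$ is sharp.

\begin{theorem}[Worst-case mean-square error]\label{thm:mse}
Under the hypotheses of Theorem~\ref{thm:views}, for every $n\ge1$ some $n$-copy strategy outputs a state $\widehat\rho$ with
\[
\sup_{\rho\in\cS}\max_j\E_\rho\,\dv_j(\widehat\rho,\rho)^2=O\!\left(\frac{\kappa+\log M}{n}\right).
\]
Conversely, for every large $M$ there are $M$ effects such that, for all $n\le\sqrt M$, every $n$-copy strategy has
$\sup_\rho\max_j\E_\rho(\widehat\theta_j-\Tr E_j\rho)^2=\Omega(\min\{1,(\log M)/n\})$.
\end{theorem}

For commuting effects this error is at most $1/(4n)$, so here the factor $\log M$ is a cost of noncommutativity. For unrestricted shadow tomography with additive error, the gap between $\log M$ and $\log^2M$ remains open.

\subsection{Relation to previous work}

\textbf{Shadow tomography.}
The closest work is that of Jeronimo, Huang and Liu~\cite{JHL} and, independently, Grewal, Pelecanos, Spilecki, Tang and Wright~\cite{GPSTW}. Both prove the bound $O(\varepsilon^{-2}\log(M)\log(M/\delta))$. Earlier dimension-free bounds grew as $\sqrt M$~\cite{Sin,COPW}. With dependence on the dimension, one has $O(\varepsilon^{-3}\log M\sqrt{\log\dim\cH})$~\cite{COPW}, and the optimal rate when $\varepsilon=O(1/\dim\cH)$~\cite{PSW}. Li~\cite{Li} achieves polynomial time with $O(\varepsilon^{-2}\log^5M)$ copies. Chen and Gily\'en~\cite{CG} obtain logarithmic dependence on $M$ for thermal states when the Hamiltonian is accessible.

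\medskip\noindent\textbf{Distributions and reduced states.}
Gong and Aaronson~\cite{GA} learn $M$ distributions with $L$ outcomes in total variation from $\widetilde O(\varepsilon^{-4}L\log^2M\log\dim\cH)$ copies. They also prove a lower bound $\Omega((L+\log M)/\varepsilon^2)$ in large dimension, so Corollary~\ref{cor:examples}(a) is within one factor $\log(2M/\delta)$ of optimal. For $M=1$ and constant $\delta$, part~(b) recovers the known rate $O(rd/\varepsilon^2)$~\cite{PSW}.

One can also feed these tasks to~\cite{JHL}. For part~(c), listing all pairwise tests gives a bound quadratic in $\kappa+\log M$, whereas ours is linear in $\kappa$. For the total-variation and trace-distance versions of (a) and (b), estimating Fourier or Pauli coefficients loses only logarithmic factors. There our gain is the removal of those factors and the stronger metric. Measuring complexity by local packing numbers and testing between convex balls follow Le Cam and Birg\'e~\cite{LeC,Bir}.

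\medskip\noindent\textbf{Pretty-good measurement.}
We use the integral pretty-good measurement (PGM) of Beigi and Tomamichel~\cite{BT}. It is the recovery measurement of~\cite{JHL} and also appears in~\cite{GPSTW}. The random number of copies and the telescoping entropy budget come from~\cite{JHL}, where they bound the bias of the output. The theorem of Mishra, Lami and Wilde~\cite{MLW} gives mean-square error $O(1/n)$ on average over the list~\cite{GPSTW}, while Theorem~\ref{thm:mse} concerns its worst entry.

Our gentleness lemma uses the resolvent proof of monotonicity of relative entropy~\cite{Pet,LR} and keeps its remainder, as Carlen and Vershynina do~\cite{CV}. Counting disturbed copies is Pickl's method~\cite{Pic}, brought to shadow tomography in~\cite{COPW}. Our additional step is to compare the post-measurement state with both the input and the output of the PGM.

\medskip\noindent\textbf{Minimax theorem.}
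We pass from priors to the worst case with Sion's theorem~\cite{Sio}, following~\cite{HW,JHL,GPSTW}.

\subsection{Proof roadmap and organization}

Section~\ref{sec:measurement} defines the measurement and implements its coarse-grainings gently. Section~\ref{sec:mse} shows that a typical post-measurement copy is close to the input and to the reported state, which gives a mean-square bound. Section~\ref{sec:tail} compares the post-measurement state with its untouched purifying registers. When $\xi$ is small, this makes the failure probability of a block $O(\sqrt\xi)$ rather than constant. Section~\ref{sec:worst} applies minimax and repetition. The appendices verify the examples and prove the lower bound.

\section{Finite ensembles and the measurement}\label{sec:measurement}

\subsection{Fidelity and convex sets}

We use the following standard facts; see~\cite{Wat} and, for (F4),~\cite{MDSFT}.
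\begin{itemize}
\item[(F1)] $F(XX^\dagger,YY^\dagger)=\|X^\dagger Y\|_1$. The fidelity is the largest overlap between purifications, one of which may be fixed (Uhlmann). The distance $\dB$ is a metric and contracts under channels.
\item[(F2)] For states, $1-F(\rho,\sigma)\le\frac12\|\rho-\sigma\|_1\le\dB(\rho,\sigma)$.
\item[(F3)] $F(\alpha,\beta)=\inf_{A\succ0}\frac12(\Tr\alpha A+\Tr\beta A^{-1})$ (Alberti).
\item[(F4)] $\Tr\rho(\log\rho-\log\beta)\ge-2\log F(\rho,\beta)$ for a state $\rho$ and any $\beta\succ0$.
\end{itemize}
By (F3), fidelity is superadditive. Together with (F1), this gives
\begin{equation}\label{eq:bures}
\dB\Big(\int X_vX_v^\dagger\,dv,\ \int Y_vY_v^\dagger\,dv\Big)^2\le\int\|X_v-Y_v\|_2^2\,dv
\end{equation}
for square-integrable families of matrices on any measure space.

For compact convex sets of states, let $F(\cB,\cB')$ be the largest fidelity between them and $\dB(\cB,\cB')$ the smallest distance. Let $\cB^{(t)}$ be the convex hull of $\{\sigma^{\otimes t}:\sigma\in\cB\}$.

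\begin{lemma}\label{lem:convex}
Let $\beta\in\cB^{(t)}$.
\begin{enumerate}
\item[(i)] If $\beta'\in\cB'^{(t)}$, then $F(\beta,\beta')\le\exp(-t\,\dB(\cB,\cB')^2/2)$.
\item[(ii)] Let $\omega$ be a $t$-copy state whose one-copy marginals all equal $\tau$. If $c\,\omega\preceq\beta$ with $c>0$, then $\dB(\tau,\cB)^2\le t^{-1}\log(1/c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The expression in (F3) is affine in $(\alpha,\beta)$ and convex in $A$. Sion's theorem, followed by optimizing the scale of $A$, gives
\begin{equation}\label{eq:alberti}
F(\cB,\cB')^2=\inf_{A\succ0}\ \max_{\sigma\in\cB}\Tr(\sigma A)\,\max_{\sigma'\in\cB'}\Tr(\sigma'A^{-1}).
\end{equation}
In particular, $F(\beta,\beta')^2\le\Tr(\beta A^{\otimes t})\Tr(\beta'(A^{-1})^{\otimes t})$ for every $A\succ0$. Hence $F(\beta,\beta')\le F(\cB,\cB')^t$, and (i) follows from $F=1-\dB^2/2$.

For (ii), two applications of Jensen's inequality give
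\[
(\Tr\tau A^{-1})^{-t}\le e^{t\Tr\tau\log A}\le\Tr(\omega A^{\otimes t})\le c^{-1}\max_{\sigma\in\cB}(\Tr\sigma A)^t.
\]
By~\eqref{eq:alberti}, $F(\cB,\{\tau\})^2\ge c^{1/t}$. Now use $2(1-F)\le-2\log F$.
\end{proof}

\subsection{The integral pretty-good measurement}

Let $\{(p_x,\rho_x):x\in\cX\}$ be a finite ensemble with $p_x>0$ and $\rho_x\succ0$. Singular states are handled by approximation in Section~\ref{sec:worst}. Set
\[
B_t=\sum_xp_x\rho_x^{\otimes t},\qquad
D_{y,t}=\int_0^\infty(B_t+vI)^{-1}\,p_y\rho_y^{\otimes t}\,(B_t+vI)^{-1}\,dv.
\]
These effects sum to $I$. Write $K_t(y\mid x)=\Tr(D_{y,t}\rho_x^{\otimes t})$. Cyclicity of the trace gives
\begin{equation}\label{eq:balance}
p_xK_t(y\mid x)=p_yK_t(x\mid y).
\end{equation}

\begin{algorithm}\label{alg:pgm}
Given $2N$ copies, draw $t$ uniformly from $\{N+1,\dots,2N\}$. Measure $t$ of the copies with $\{D_{y,t}\}_y$ and report $\rho_y$. The resulting kernel is $K=\frac1N\sum_{t=N+1}^{2N}K_t$.
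\end{algorithm}

\subsection{A gentle implementation}

The operators below are used only in the analysis. For $B,C\succ0$ and $v\ge0$, the map $\mathcal L_v(A)=BA+vAC$ is positive definite in the Hilbert--Schmidt inner product. Define
\[
A_v(C,B)=\mathcal L_v^{-1}(C),\qquad G(C,B)=\Tr C(\log B-\log C).
\]

\begin{lemma}\label{lem:gentle}
Let $B,C\succ0$ act on $\cH^{\otimes t}$, and let $B',C'$ be their partial traces over the last copy. Put $A_v=A_v(C,B)$ and $\Delta_v=A_v-A_v(C',B')\otimes I$. Then
\begin{align}
\int_0^\infty A_vA_v^\dagger\,dv&=\int_0^\infty(B+vI)^{-1}C(B+vI)^{-1}\,dv,\label{eq:effect}\\
\int_0^\infty A_v^\dagger BA_v\,dv&=C,\label{eq:post}\\
\int_0^\infty\Tr(\Delta_v^\dagger B\Delta_v)\,dv&\le G(C',B')-G(C,B).\label{eq:gentle}
\end{align}
\end{lemma}

\begin{proof}
Diagonalize $B=\sum_a\lambda_a|a\rangle\langle a|$ and $C=\sum_b\mu_b|b\rangle\langle b|$. Then
\[
\langle a|A_v|b\rangle=\frac{\mu_b}{\lambda_a+v\mu_b}\langle a|b\rangle.
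\]
After the substitution $u=v\mu_b$, the $(a,a')$ entry on the left of~\eqref{eq:effect} is
\[
\sum_b\langle a|b\rangle\mu_b\langle b|a'\rangle\int_0^\infty\frac{du}{(\lambda_a+u)(\lambda_{a'}+u)},
\]
which is the entry on the right. After the substitution $v=\lambda_au$, the $(b,b')$ entry on the left of~\eqref{eq:post} is
\[
\sum_a\langle b|a\rangle\langle a|b'\rangle\int_0^\infty\frac{\mu_b\mu_{b'}\,du}{(1+u\mu_b)(1+u\mu_{b'})}=\delta_{bb'}\mu_b.
\]

For~\eqref{eq:gentle}, let $\Phi_v(A)=2\operatorname{Re}\Tr(A^\dagger C)-\Tr(A^\dagger\mathcal L_v(A))$. Define $\Phi'_v$ and $A'_v$ in the same way from $(C',B')$. Then $\Phi_v(A'_v\otimes I)=\Phi'_v(A'_v)$, so completing the square gives
\[
\Phi_v(A_v)-\Phi'_v(A'_v)=\Tr(\Delta_v^\dagger\mathcal L_v(\Delta_v))\ge\Tr(\Delta_v^\dagger B\Delta_v).
\]
Since $\Phi_v(A_v)=\sum_{a,b}|\langle a|b\rangle|^2\mu_b^2/(\lambda_a+v\mu_b)$, we have
\[
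\int_0^\infty\Big(\Phi_v(A_v)-\frac{\Tr C}{1+v}\Big)dv=\sum_{a,b}|\langle a|b\rangle|^2\mu_b\log\frac{\mu_b}{\lambda_a}=-G(C,B).
\]
Subtract the same identity for $(C',B')$, using $\Tr C'=\Tr C$.
\end{proof}

\section{Finite-prior mean-square error}\label{sec:mse}

\subsection{Cells and their entropy budget}\label{sec:cells}

Let $\cS$ have dimension at most $\kappa$ in a view $\dv$. Assume that each $\rho_x$ is within Bures distance $N^{-1/2}$ of some state of $\cS$. Put $s=\sqrt{\kappa/N}$, and let $\cZ$ be a maximal subset of $\cS$ with pairwise $\dv$-distances greater than $s$. It is finite by Definition~\ref{def:view}.

For $z\in\cZ$, let the \emph{cell} $\cB_z$ be the closed $\dv$-ball of radius $2s$ about $z$. Cells are compact and convex. For each $x$ choose $z(x)$ with $\rho_x\in\cB_{z(x)}$. Counting points in shells of width $s$, and using $\kappa\ge1$, gives
\begin{equation}\label{eq:partition}
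\sum_{w\in\cZ}e^{-N\dv(z,w)^2/6}\le\sum_{i\ge1}\big(3i\,e^{-(i-1)^2/6}\big)^\kappa\le\Big(\sum_{i\ge1}3i\,e^{-(i-1)^2/6}\Big)^\kappa\le e^{3\kappa}.
\end{equation}

Fix weights $f_x\in[0,1]$ with $\pi=\sum_xp_xf_x>0$. They describe the part of the prior that an adversary will test in this view. Set
\[
C_{z,t}=\sum_{y:z(y)=z}p_yf_y\rho_y^{\otimes t},\qquad\pi_z=\Tr C_{z,t}.
\]
From now on the index $z$ ranges over cells with $\pi_z>0$. Define
\[
G_t=\sum_zG(C_{z,t},B_t),\qquad\eta_t=G_{t-1}-G_t.
\]

\begin{lemma}\label{lem:budget}
$\displaystyle\frac1N\sum_{t=N+1}^{2N}\eta_t\le\frac\pi N\Big(11\kappa+\log\frac1\pi\Big)$.
\end{lemma}

\begin{proof}
We have $G_{2N}\ge0$ because $C_{z,t}\preceq B_t$ and the logarithm is operator monotone. The sum telescopes, so it suffices to bound $G_N$. Drop the subscript $N$. Applying (F4) to the state $\bigoplus_zC_z/\pi$ and the operator $\bigoplus_zB$ gives
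\[
G_N\le\pi\log\frac1\pi+\pi\log\frac{\big(\sum_zF(C_z,B)\big)^2}{\pi}.
\]
Fix a purification $b$ of $B$, and choose purifications $c_z$ of $C_z$ with $\langle b,c_z\rangle=F(C_z,B)$. Since $\|b\|=1$,
\[
\Big(\sum_zF(C_z,B)\Big)^2\le\Big\|\sum_zc_z\Big\|^2\le\sum_{z,z'}F(C_z,C_{z'}).
\]
The triangle inequality gives $\dv(z,z')\le\dB(\cB_z,\cB_{z'})+4s$. Hence $\dB(\cB_z,\cB_{z'})^2\ge\dv(z,z')^2/2-16s^2$, and Lemma~\ref{lem:convex}(i) yields
\[
F(C_z,C_{z'})\le\tfrac12(\pi_z+\pi_{z'})\,e^{8\kappa}e^{-N\dv(z,z')^2/4}.
\]
By~\eqref{eq:partition}, the double sum is at most $\pi e^{11\kappa}$.
\end{proof}

\subsection{Comparing the input and output cells}

\begin{proposition}\label{prop:mse}
In this setting, Algorithm~\ref{alg:pgm} satisfies
\[
\sum_{x,y}p_xf_xK(y\mid x)\,\dv(\rho_x,\rho_y)^2\le\frac\pi N\Big(524\kappa+24\log\frac1\pi\Big).
\]
\end{proposition}

\begin{proof}
Fix $N<t\le2N$ and write $A_{z,v}=A_v(C_{z,t},B_t)$. For an output cell $z$ and an input cell $w\in\cZ$, define
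\[
\omega_{zw}=\sum_{x:z(x)=w}p_x\int_0^\infty A_{z,v}^\dagger\,\rho_x^{\otimes t}A_{z,v}\,dv,\qquad q_{zw}=\Tr\omega_{zw}.
\]
We omit pairs with $q_{zw}=0$. By~\eqref{eq:effect} and~\eqref{eq:balance},
\[
R_t:=\sum_{z,w}q_{zw}\,\dv(z,w)^2=\sum_{x,y}p_xf_xK_t(y\mid x)\,\dv(z(x),z(y))^2.
\]
The operators $B_t$ and $C_{z,t}$ commute with permutations of the copies, and therefore so does $A_{z,v}$. All one-copy marginals of $\omega_{zw}/q_{zw}$ thus equal one state $\tau_{zw}$.

\emph{Distance to the input cell.} Define $\widetilde\omega_{zw}$ like $\omega_{zw}$, with $A_v(C_{z,t-1},B_{t-1})\otimes I$ in place of $A_{z,v}$. By~\eqref{eq:bures} and~\eqref{eq:gentle},
\[
\sum_{z,w}\dB(\omega_{zw},\widetilde\omega_{zw})^2\le\eta_t.
\]
The last-copy marginal of $\widetilde\omega_{zw}$ is a nonnegative combination of the $\rho_x$ with $z(x)=w$. By convexity it equals $\widetilde q\sigma$ for some $\widetilde q\ge0$ and $\sigma\in\cB_w$. With $q=q_{zw}$ and $F=F(\tau_{zw},\sigma)$,
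\[
\dB(q\tau_{zw},\widetilde q\sigma)^2=q+\widetilde q-2\sqrt{q\widetilde q}\,F\ge q(1-F^2)\ge\tfrac12q\,\dB(\tau_{zw},\sigma)^2.
\]
Contraction under the partial trace now gives
\begin{equation}\label{eq:in}
\sum_{z,w}q_{zw}\,\dB(\tau_{zw},\cB_w)^2\le2\eta_t.
\end{equation}

\emph{Distance to the output cell.} By~\eqref{eq:post}, $\sum_w\omega_{zw}=C_{z,t}$. Thus $\sum_wq_{zw}=\pi_z$, and Lemma~\ref{lem:convex}(ii) applies with $\beta=C_{z,t}/\pi_z$ and $c=q_{zw}/\pi_z$. Concavity of the logarithm and~\eqref{eq:partition} give
\[
\sum_wq_{zw}\log\frac{\pi_z\,e^{-N\dv(z,w)^2/6}}{q_{zw}}\le3\kappa\pi_z.
\]
Consequently
\begin{equation}\label{eq:out}
\sum_{z,w}q_{zw}\,\dB(\tau_{zw},\cB_z)^2\le\frac1N\sum_{z,w}q_{zw}\log\frac{\pi_z}{q_{zw}}\le\frac{R_t}6+\frac{3\kappa\pi}N.
\end{equation}

\emph{Combining the bounds.} We have $\dv(z,w)\le4s+\dB(\tau_{zw},\cB_w)+\dB(\tau_{zw},\cB_z)$. Squaring and using~\eqref{eq:in} and~\eqref{eq:out} gives
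\[
R_t\le3\Big(\frac{16\kappa\pi}N+2\eta_t+\frac{R_t}6+\frac{3\kappa\pi}N\Big),
\]
so $R_t\le114\kappa\pi/N+12\eta_t$. Finally, $\dv(\rho_x,\rho_y)^2\le2\,\dv(z(x),z(y))^2+32s^2$. Average over $t$ and apply Lemma~\ref{lem:budget}.
\end{proof}

\section{Finite-prior failure probability}\label{sec:tail}

Fix an effect $E$ and write $\theta(\rho)=\Tr(E\rho)$. We use Section~\ref{sec:cells} with $\cS=\cD(\cH)$, $\dv(\rho,\sigma)=|\theta(\rho)-\theta(\sigma)|$ and $\kappa=1$.

\begin{proposition}\label{prop:tail}
Let $0<a\le\xi\le1$ and $Na^2\ge4$. Suppose that $\|[E,\sqrt{\rho_x}]\|_2^2\le2\xi$ for all $x$. Then
\[
\sum_{x,y}p_xf_xK(y\mid x)\,\mathbf 1\big[\,|\theta(\rho_x)-\theta(\rho_y)|>5a\,\big]
\le4e^{-2Na^2}+\pi\sqrt\xi\Big(50+2\,\frac{11+\log(1/\pi)}{Na^2}\Big).
\]
\end{proposition}

\begin{proof}
Fix $N<t\le2N$ and keep the notation $A_{z,v}$. Purify $\rho_x$ as $\psi_x=(\sqrt{\rho_x}\otimes I)\sum_k|kk\rangle$. Let $\phi$ be the vector, in the direct sum over $(x,z)$ and the direct integral over $v$, with components
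\[
\phi_{x,z,v}=\sqrt{p_x}\,(A_{z,v}^\dagger\otimes I)\,\psi_x^{\otimes t}.
\]
Then $\|\phi\|^2=\pi$. Let $\bar E$ be the average of $E$ over the $t$ system registers. Let $\bar E'$ be the average of the transpose $E^{\mathsf T}$ over the purifying registers. Measuring the commuting quantities $x,z,\bar E,\bar E'$ on $\phi$ defines a measure $\mu$ of total mass $\pi$.

Since $2s\le a$, equations~\eqref{eq:balance} and~\eqref{eq:effect} show that the sum to be bounded, with $K_t$ in place of $K$, is at most $\mu(|\theta(\rho_x)-\theta(z)|>4a)$. This in turn is at most
\begin{equation}\label{eq:three}
\mu(|\bar E-\theta(z)|>2a)+\mu(|\bar E'-\theta(\rho_x)|>a)+\mu(|\bar E-\bar E'|>a).
\end{equation}

By~\eqref{eq:post}, the unnormalized system state for the label $z$ is $C_{z,t}$. It is a mixture of tensor powers whose means are within $a$ of $\theta(z)$. Hoeffding's inequality bounds the first term by $2\pi e^{-2Na^2}$.

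By~\eqref{eq:effect}, $\sum_z\int A_{z,v}A_{z,v}^\dagger\,dv\preceq I$, and these operators do not act on the purifying registers. The second term is therefore at most its probability in the initial ensemble. There $E^{\mathsf T}$ has mean $\theta(\rho_x)$, so that probability is at most $2e^{-2Na^2}$.

\emph{Counting disturbed copies.} In the summand $x$, put $P=|\psi_x\rangle\langle\psi_x|$, $Q=I-P$ and $\mathsf N=\sum_{i=1}^tQ_i$. Define $\widetilde\phi$ like $\phi$, with $A_v(C_{z,t-1},B_{t-1})\otimes I$ in place of $A_{z,v}$. Then $Q_t\widetilde\phi=0$, and $\|\phi-\widetilde\phi\|^2\le\eta_t$ by~\eqref{eq:gentle}. Permutation symmetry gives $\langle\phi,\mathsf N\phi\rangle\le t\eta_t$.

Set $h=ta^2/\sqrt\xi\ge1$, and let $\Pi$ project onto $\mathsf N\le h$. By Markov's inequality,
\begin{equation}\label{eq:high}
\|(I-\Pi)\phi\|^2\le\eta_t\sqrt\xi/a^2.
\end{equation}

\emph{The third term.} Put $X=E\otimes I-I\otimes E^{\mathsf T}$, so that $t(\bar E-\bar E')=\sum_iX_i$. We have
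\[
\|X\|\le1,\qquad PXP=0,\qquad\|XP\|^2=\|[E,\sqrt{\rho_x}]\|_2^2\le2\xi.
\]
Decompose a vector $u=\Pi u$ orthogonally as $\sum_Su_S$, where $S$ is the set of indices with $Q_i=1$. By Cauchy--Schwarz,
\[
\Big\|\sum_i(QXP)_iu\Big\|^2=\sum_{|S|\le h+1}\Big\|\sum_{i\in S}(QXP)_iu_{S\setminus\{i\}}\Big\|^2\le2\xi(h+1)t\|u\|^2\le4\xi ht\|u\|^2.
\]
The adjoint $\sum_i(PXQ)_i$ preserves the range of $\Pi$, so it obeys the same bound there. On that range, $\sum_i(QXQ)_i$ has norm at most $h$. Using $a\le\xi\le1$, we obtain
\[
\|(\bar E-\bar E')\Pi\|\le4\sqrt{\xi h/t}+h/t=4a\xi^{1/4}+a^2\xi^{-1/2}\le5a\xi^{1/4}.
\]
Split $\phi=\Pi\phi+(I-\Pi)\phi$ and use~\eqref{eq:high}. The third term of~\eqref{eq:three} is at most
\[
2a^{-2}\|(\bar E-\bar E')\Pi\phi\|^2+2\|(I-\Pi)\phi\|^2\le50\pi\sqrt\xi+2\eta_t\sqrt\xi/a^2.
\]
Average over $t$ and apply Lemma~\ref{lem:budget}.
\end{proof}

\section{Worst-case shadow tomography}\label{sec:worst}

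\subsection{Finite-state minimax}

\begin{lemma}\label{lem:minimax}
Fix finitely many states $\rho_x\succ0$ and losses $\ell_1,\dots,\ell_M$ on $\cX^2$. Suppose there are $c_0,c_1,c_2\ge0$ such that, for every prior, all weights $f$ and every $j$, Algorithm~\ref{alg:pgm} run on the support of the prior satisfies
\[
\sum_{x,y}p_xf_xK(y\mid x)\ell_j(x,y)\le c_0+\pi\big(c_1+c_2\log(1/\pi)\big).
\]
Then one POVM on $2N$ copies, with outcome $Y\in\cX$, satisfies
\[
\max_{x,j}\E_{\rho_x}\ell_j(x,Y)\le Mc_0+c_1+c_2\log M.
\]
\end{lemma}

\begin{proof}
Let $\lambda$ be a distribution on pairs $(x,j)$. Run the algorithm with the prior $p_x=\sum_j\lambda(x,j)$. For each $j$ use the weights $f_x=\lambda(x,j)/p_x$. The corresponding masses $\pi$ form a distribution on $M$ points, whose entropy is at most $\log M$. Summing over $j$ bounds the expected loss under $\lambda$ by the stated quantity.

The loss is affine in $\lambda$ and in the POVM, and both range over compact convex sets. Sion's theorem gives one POVM that works for every $\lambda$.
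\end{proof}

\subsection{All states and independent repetition}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:mse}]
Since $\dv_j^2\le2$, the case $n=1$ is trivial. Otherwise let $N=\lfloor n/2\rfloor$ and $\zeta=1/(4N^2)$. Slightly depolarize a sufficiently fine finite net of $\cS$. This gives states $\rho_x\succ0$, each within trace distance $\zeta$ of a state of $\cS$, such that every state of $\cS$ is within trace distance $\zeta$ of some $\rho_x$. By (F2), the corresponding squared Bures distances are at most $2\zeta\le1/N$.

Proposition~\ref{prop:mse} and Lemma~\ref{lem:minimax} give a POVM with
\[
\max_{x,j}\E_{\rho_x}\dv_j(\rho_Y,\rho_x)^2\le V:=(524\kappa+24\log M)/N.
\]
For $\rho\in\cS$, choose $\rho_x$ within trace distance $\zeta$. The outcome laws on the two inputs differ by at most $2N\zeta$ in total variation. Hence
\[
\E_\rho\,\dv_j(\rho_Y,\rho)^2\le2(V+4N\zeta)+2/N=2V+4/N.\qedhere
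\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:views}]
By the bound just proved and Markov's inequality, a block of $O((\kappa+\log M)/\varepsilon^2)$ copies yields a state that, for each fixed $j$, is within $\varepsilon/2$ of $\rho$ in $\dv_j$ with probability at least $3/4$. Measure $R=\lceil8\log(2M/\delta)\rceil$ independent blocks.

Call $\sigma\in\cS$ \emph{consistent} if, for every $j$, more than half of the $R$ outputs are within $\varepsilon/2$ of $\sigma$ in $\dv_j$. Report a consistent state if one exists, and any state of $\cS$ otherwise. By Hoeffding's inequality, $\rho$ is consistent except with probability $Me^{-R/8}\le\delta$. Two majorities intersect, so any two consistent states are within $\varepsilon$ of each other in every view.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:skew}]
If $\xi>216^{-4}$, the claim follows from Theorem~\ref{thm:views} with $\kappa=1$. Otherwise put $a=\varepsilon/6$ and $N=\lceil(11+\log M)/a^2\rceil$. By compactness and continuity of the square root, there are finitely many states $\rho_x\succ0$ with $\max_j\|[E_j,\sqrt{\rho_x}]\|_2^2\le2\xi$ that approximate every promised state to trace distance $\min\{a,\sqrt\xi/(2N)\}$.

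Apply Proposition~\ref{prop:tail} and Lemma~\ref{lem:minimax}. We obtain one POVM such that, for every $\rho_x$ and $j$, the estimate $\Tr(E_j\rho_Y)$ errs by more than $5a$ with probability at most
\[
4Me^{-2Na^2}+52\sqrt\xi\le53\sqrt\xi.
\]
The last inequality uses $\xi\ge1/M$. For every promised state and every $j$, the error therefore exceeds $6a=\varepsilon$ with probability at most $54\sqrt\xi$.

Take coordinatewise medians over $R=\lceil8\log(M/\delta)/\log(1/\xi)\rceil$ independent blocks. A median can err only if at least half of the blocks err. The total failure probability is at most
\[
M2^R(54\sqrt\xi)^{R/2}=M(216\sqrt\xi)^{R/2}\le M\xi^{R/8}\le\delta.
\]
Since $\log(1/\xi)\le\log M$, rounding $R$ up costs only a constant factor. The copy count $2NR$ is as claimed.
\end{proof}

\begingroup\small
\begin{thebibliography}{99}
\bibitem{Aar} S.~Aaronson. Shadow tomography of quantum states. STOC 2018.
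\bibitem{BT} S.~Beigi and M.~Tomamichel. Lower bounds on error exponents via a new quantum decoder. \emph{IEEE Trans. Inf. Theory}, 2024.
\bibitem{Bir} L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 1983.
\bibitem{CV} E.~Carlen and A.~Vershynina. Recovery map stability for the data processing inequality. \emph{J. Phys. A}, 2020.
\bibitem{CG} C.-F.~Chen and A.~Gily\'en. Efficient shadow tomography of thermal states. Preprint, 2026.
\bibitem{CCHL} S.~Chen, J.~Cotler, H.-Y.~Huang and J.~Li. Exponential separations between learning with and without quantum memory. FOCS 2021.
\bibitem{COPW} S.~Chen, R.~O'Donnell, A.~Pelecanos and J.~Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686.
\bibitem{GA} W.~Gong and S.~Aaronson. Learning distributions over quantum measurement outcomes. ICML 2023.
\bibitem{GPSTW} S.~Grewal, A.~Pelecanos, J.~Spilecki, E.~Tang and J.~Wright. Pretty good shadow tomography. arXiv:2610.06781.
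\bibitem{HW} A.~Harrow and A.~Winter. How many copies are needed for state discrimination? \emph{IEEE Trans. Inf. Theory}, 2012.
\bibitem{JHL} F.~G.~Jeronimo, Q.~Huang and L.~Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345.
\bibitem{LeC} L.~Le~Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1973.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LR} A.~Lesniewski and M.~B.~Ruskai. Monotone Riemannian metrics and relative entropy on noncommutative probability spaces. \emph{J. Math. Phys.}, 1999.
\bibitem{Li} D.~Li. The one and the many: polynomial-time shadow tomography. arXiv:2612.32995.
\bibitem{MLW} H.~K.~Mishra, L.~Lami and M.~M.~Wilde. Near-optimal performance of square-root measurement for general score functions and quantum ensembles. Preprint, 2025.
\bibitem{MDSFT} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr and M.~Tomamichel. On quantum R\'enyi entropies: a new generalization and some properties. \emph{J. Math. Phys.}, 2013.
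\bibitem{PSW} A.~Pelecanos, J.~Spilecki and J.~Wright. The debiased Keyl's algorithm: a new unbiased estimator for full state tomography. Preprint, 2025.
\bibitem{Pet} D.~Petz. Quasi-entropies for finite quantum systems. \emph{Rep. Math. Phys.}, 1986.
\bibitem{Pic} P.~Pickl. A simple derivation of mean field limits for quantum systems. \emph{Lett. Math. Phys.}, 2011.
\bibitem{Sin} P.~Sinha. Dimension independent and computationally efficient shadow tomography. STOC 2025.
\bibitem{Sio} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 1958.
\bibitem{Tro} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015.
\bibitem{Wat} J.~Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.
\bibitem{WY} E.~Wigner and M.~Yanase. Information contents of distributions. \emph{Proc. Natl. Acad. Sci.}, 1963.
\end{thebibliography}
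\endgroup

\appendix
\section{The examples}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
For a channel $\Lambda$, the function $\dB(\Lambda\rho,\Lambda\sigma)$ is a view, by contraction and concavity of the fidelity. For a real subspace $\mathcal V$ of observables, so is
\[
\tfrac12\sup\{\Tr O(\rho-\sigma):O\in\mathcal V,\ \|O\|\le1\},
\]
by (F2). In a real normed space of dimension $k$, a ball of radius $R$ contains at most $(1+2R/s)^k\le(3R/s)^k$ points with pairwise distances greater than $s$. This proves (d), and applied to the vectors $\sqrt p\in\mathbb R^L$ it proves (a).

For (b), purify the center of the ball in $\mathbb C^d\otimes\mathbb C^r$. By (F1), every other state of rank at most $r$ in the ball has a purification in that space within distance $R$ of this one. Purifications of states more than $s$ apart are more than $s$ apart, so we may take $k=2rd$. For (c), use $H\le3^{\log H}$.
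\end{proof}

For~\eqref{eq:bernstein}, let $p,\widehat p$ be distributions on $\{0,1\}$ with means $\theta,\widehat\theta$, and put $e=\sqrt{\widehat p}-\sqrt p$. Then $\widehat\theta-\theta=\sum_b(2\sqrt{p_b}\,e_b+e_b^2)(b-\theta)$, and Cauchy--Schwarz gives the bound.

For a Gibbs state with eigenvalues $\lambda_a$, use the inequality
\[
(\sqrt{\lambda_a}-\sqrt{\lambda_b})^2\le\tfrac18(\lambda_a+\lambda_b)\log^2(\lambda_a/\lambda_b).
\]
Summing against $|\langle a|E|b\rangle|^2$ gives $\|[E,\sqrt\rho]\|_2^2\le\frac14\beta^2\|[H,E]\|^2$.

\section{The lower bound in Theorem~\ref{thm:mse}}

We adapt the Pauli perturbations of~\cite{CCHL} so that each copy carries its own random list of Pauli operators. Let $d\in[M,2M)$ be a power of two, and let $\mathcal P$ be the set of nonidentity Pauli strings on $\mathbb C^d$, taken with both signs. On $\cH=\mathbb C^{\mathcal P^M}\otimes\mathbb C^d$, set
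\[
O_j=\sum_{w\in\mathcal P^M}|w\rangle\langle w|\otimes w_j,\qquad E_j=\frac{I+O_j}2,\qquad\rho_0=\frac I{\dim\cH},\qquad\rho_j=\frac{I+\alpha O_j}{\dim\cH},
\]
where $\alpha^2=\min\{1,(\log M)/(16n)\}$. Fix a POVM on $n$ copies, and let $\mathrm{TV}_j$ be the total variation distance between its outcome laws on $\rho_j$ and $\rho_0$.

For uniform $b\in\{\pm1\}^n$, the function $\ell(b)=\prod_i(1+\alpha b_i)$ has $\E\ell=1$ and $\E\ell^2\le M^{1/16}$. Put $U=M^{1/8}$ and $g=\min(\ell,U)-\E\min(\ell,U)$. Then
\[
\E g=0,\qquad|g|\le U,\qquad\E|\ell-1-g|\le2\,\E\ell^2/U\le2M^{-1/16}.
\]
All the states are block diagonal, so we may assume that the POVM first reads the registers $w^1,\dots,w^n$. These are uniform under every hypothesis. Let $Y_j=g(w_j^1,\dots,w_j^n)$, where $w_j^i$ acts on copy $i$. The matrices $Y_j$ are independent.

Given the registers, the effects of the POVM have total trace $d^n$. The joint eigenvalues of $w_j^1,\dots,w_j^n$ are uniformly distributed on $\{\pm1\}^n$. Hence
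\[
\frac2M\sum_j\mathrm{TV}_j\le2M^{-1/16}+\frac1M\E\sup_\tau\sum_j|\Tr\tau Y_j|,
\]
where $\tau$ ranges over states on $(\mathbb C^d)^{\otimes n}$.

For fixed $\tau$, expand $g$ in its Fourier series. The random signs cancel the cross terms in $\E(\Tr\tau Y_j)^2$. The squared Pauli expectations of a state on $|S|$ copies sum to at most $d^{|S|}$. Therefore
\[
\E(\Tr\tau Y_j)^2\le\sum_{S\ne\varnothing}\widehat g(S)^2\Big(\frac d{d^2-1}\Big)^{|S|}\le\frac{2U^2}M.
\]
Let $e_j$ be independent uniform signs. Symmetrization and the contraction principle~\cite{LT} give
\[
\E\sup_\tau\sum_j|\Tr\tau Y_j|\le U\sqrt{2M}+2\,\E\,\lambda_{\max}\Big(\sum_je_jY_j\Big).
\]
For Hermitian $k\times k$ matrices, $\E_e\lambda_{\max}(\sum_je_jY_j)\le(2\|\sum_jY_j^2\|\log k)^{1/2}$~\cite{Tro}. Here this is at most $U\sqrt{2Mn\log d}$.

Since $n\le\sqrt M$, the average of the $\mathrm{TV}_j$ tends to zero as $M\to\infty$, uniformly in $n$. For large $M$, some $j$ thus has $\mathrm{TV}_j\le1/2$. The expectations of $E_j$ on $\rho_0$ and $\rho_j$ differ by $\alpha/2$. On one of these two states, the estimate errs by at least $\alpha/4$ with probability at least $1/4$. Its mean-square error is then at least $\alpha^2/64$. \qed

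\end{document}
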